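\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Cz}{C_{\emptyset}}
\newcommand{\Gs}{\widetilde{\Gamma}}
\newcommand{\Ls}{\widetilde{\Lambda}}
\newcommand{\pt}{\widetilde{p}_d}
\newcommand{\pb}{\bar{p}_d}
\newcommand{\rs}{\tilde{\rho}^{*}}
\newcommand{\sg}{\widetilde{\sigma}^{*}}

\title{\LARGE\bf Deterring Attacks on Infrastructure Facilities:\\ A short proof of the Wu--Amin characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator of an infrastructure system may gain by committing to a security plan before an attacker picks a target. Wu and Amin determined when this happens in a model where at most one facility is attacked, a secured facility cannot be compromised, and the costs of attack and of defense are positive and do not vary across facilities. Their main theorem lists the subgame perfect equilibria of the sequential game. We give a short, self-contained proof of it. One identity for the defender's loss reduces the game to a comparison of two numbers: the cost of deterrence, and the minimum of a convex function of one variable. Once both are divided by the defense cost, the first depends only on the attack cost and the second only on the defense cost, which yields the deterrence threshold and its properties at once. The proof also covers the regime boundaries, which the original statement leaves out. The same convex function gives the Nash equilibria of the normal form game and the condition for first mover advantage.
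\end{abstract}

\section{Introduction}
This article concerns a game between an infrastructure operator (defender), who can secure any set of facilities at a cost $p_d>0$ each, and an attacker, who can target one facility at a cost $p_a>0$ or abstain. Wu and Amin \cite{WA} introduced the game to answer two questions: (i) which facilities are secured in equilibrium, and with how much effort; and (ii) when the defender benefits from moving first. Their main result (\cite[Theorem 2]{WA}) describes the subgame perfect equilibria (SPE) of the sequential game. Provided that some facility is worth attacking, there is an explicit nonlinear threshold $\pt(p_a)$ such that the attacker is fully deterred when $p_d<\pt(p_a)$, and attacks with probability 1 when $p_d>\pt(p_a)$.

The only earlier proof of this theorem known to us is the one in \cite{WA}. It first finds the Nash equilibria (NE) of the normal form game, through an equivalent zero-sum game and a linear program. It then restricts the form of an SPE by several perturbation arguments, and solves the sequential game on each cell of a doubly indexed partition of the parameter space. Finally, it checks that the pieces of the threshold join continuously at two families of breakpoints, and regroups the cells into regimes by a case analysis.

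Our proof has two steps. First, we attach to each defense strategy one number, its \emph{level}, which is the largest expected damage it leaves at a facility, or $p_a$ if that is larger. An identity (Lemma \ref{lem:identity}) writes the defender's loss as one of two constants, $A$ or $B$, plus nonnegative terms. Its equality cases are the SPE, for all positive costs (Proposition \ref{prop:spe}). Second, $A/p_d$ is a monotone function $R(p_a)$ and $B/p_d$ is a monotone function $G(p_d)$. The threshold is therefore the composition $G^{-1}\circ R$ (Lemma \ref{lem:threshold}), and the theorem of Wu and Amin follows by substitution (Theorem \ref{thm:spe}). The argument does not use the normal form game, the minimax theorem, linear programming, or the auxiliary partition. For completeness, we also derive from the level their description of NE (Theorem \ref{thm:ne}) and their condition for first mover advantage (Proposition \ref{prop:advantage}).

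Several ingredients are known. Lowering the most attractive targets to a common value is the standard way to allocate defensive resources; see Powell \cite{P07,P09} and the ORIGAMI algorithm of Kiekintveld et al.\ \cite{K09}. Korzhyk et al.\ \cite{K11} relate such minimax strategies to both Nash and Stackelberg equilibria. That a leader can break the follower's ties by an arbitrarily small change of strategy is familiar from inspection and leadership games (\cite{ASZ}, \cite{SZ}). Wu and Amin use this device too, and they compare the values of deterring and of tolerating an attack within each cell of their partition (\cite[Lemmas 5 and 8]{WA}). For simultaneous moves, Chan, Ceyko and Ortiz \cite[Proposition 2]{CCO} obtained equilibria of the same form in a model with one defender per site, and we claim no new idea for that part. Our contribution is the route through the sequential game: the identity that treats all strategies and all costs together, and the separation of the two costs that explains the threshold. No cited result is used in the proofs.

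Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:level} introduces the level. Sec.~\ref{sec:ne} treats the normal form game, Sec.~\ref{sec:spe} treats the sequential game, and Sec.~\ref{sec:compare} compares them. Sec.~\ref{sec:assumption} shows why the attack cost must be common to all facilities. The proofs are collected in the appendix. The main theorem needs only Sec.~\ref{sec:model}, \ref{sec:level} and \ref{sec:spe}, with Appendices \ref{app:level} and \ref{app:spe}.

\section{The Model}\label{sec:model}
\subsection{Strategies, Utilities and Equilibria}
Let $\E$ be a finite set of facilities. The defender secures a subset of $\E$ and pays $p_d>0$ for each of its members. The attacker either targets one facility and pays $p_a>0$, or chooses no attack, written $\emptyset$. The usage cost of the system is $C_e$ if an unsecured facility $e$ is targeted, and $\Cz$ otherwise. The defender pays the usage cost and the attacker receives it. We call $D_e=C_e-\Cz$ the \emph{damage} at $e$; it may have any sign.

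Both players may randomize. A mixed strategy of the attacker is a distribution $\sigma\in\Delta(\E\cup\{\emptyset\})$. A mixed strategy of the defender has a \emph{security effort vector} $\rho\in[0,1]^{\E}$, where $\rho_e$ is the probability that $e$ is secured. Every such vector occurs, since facilities can be secured independently. With $|\rho|=\sum_e\rho_e$, the expected utilities are $U_d=-\Cz-L$ and $U_a$, where
\begin{subequations}
\begin{align}
L(\rho,\sigma)&=\sum_{e\in\E}\sigma(e)(1-\rho_e)D_e+p_d|\rho|,\label{eq:L}\\
U_a(\rho,\sigma)&=\Cz-p_a+\sigma(\emptyset)\,p_a+\sum_{e\in\E}\sigma(e)(1-\rho_e)D_e.\label{eq:Ua}
\end{align}
\end{subequations}
We call $L$ the defender's \emph{loss}, and write $BR(\rho)$ for the set of maximizers of $U_a(\rho,\cdot)$.

In the normal form game $\Gamma$ the moves are simultaneous. A pair $(\rho^*,\sigma^*)$ is a NE if $\sigma^*\in BR(\rho^*)$ and $\rho^*$ minimizes $L(\cdot,\sigma^*)$. In the sequential game $\Gs$ the attacker sees the defender's mixed strategy, but not its realization, and so chooses a rule $\rho\mapsto\sg(\rho)$. A pair $(\rs,\sg)$ is an SPE if
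\begin{equation}\label{eq:rule}
\sg(\rho)\in BR(\rho)\qquad\text{for all }\rho\in[0,1]^{\E},
\end{equation}
and $\rs$ minimizes $\rho\mapsto L(\rho,\sg(\rho))$. No tie-breaking convention is imposed.\footnote{As in \cite{WA}, we identify a mixed strategy of the defender with its effort vector. If the attacker's rule may distinguish two mixed strategies with the same effort vector, the proofs apply unchanged, with ``$\rho$'' read as ``a mixed strategy with effort vector $\rho$''.}

\subsection{Ordering of Facilities}
As in \cite{WA}, we assume that some damage is positive. Let $D_{(1)}>\dots>D_{(K)}$ be the distinct positive damages, let $\E_{(k)}$ be the set of facilities with damage $D_{(k)}$, and put
\[
N_j=\sum_{k=1}^{j}|\E_{(k)}|,\qquad S_j=\sum_{k=1}^{j}\frac{|\E_{(k)}|}{D_{(k)}},\qquad j=0,\dots,K.
\]
Thus $N_0=S_0=0$. We use the conventions $D_{(0)}=1/S_0=+\infty$ and $D_{(K+1)}=0$. A facility is \emph{vulnerable} if $D_e>p_a$.

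\section{Levels and Aggregate Defense Effort}\label{sec:level}
Define the \emph{level} of an effort vector by
\[
\tau(\rho)=\max\Big\{p_a,\ \max_{e\in\E}\,(1-\rho_e)D_e\Big\}.
\]
By \eqref{eq:Ua}, $\sigma\in BR(\rho)$ if and only if
\begin{equation}\label{eq:BR}
\sigma(e)>0\ \Rightarrow\ (1-\rho_e)D_e=\tau(\rho)\quad(e\in\E),
\qquad
\sigma(\emptyset)>0\ \Rightarrow\ p_a=\tau(\rho).
\end{equation}

For $t\ge0$, the least effort that keeps every expected damage at most $t$ is
\[
\rho^t_e=\begin{cases}1-t/D_e,&\text{if }D_e>t,\\ 0,&\text{otherwise,}\end{cases}
\qquad\text{for which}\qquad (1-\rho^t_e)D_e=\min\{D_e,t\}.
\]
We set
\[
R(t)=|\rho^t|,\qquad F(t)=t+p_dR(t).
\]
Summing the coordinates of $\rho^t$ gives
\begin{equation}\label{eq:R}
R(t)=N_j-tS_j\qquad\text{for }D_{(j+1)}\le t\le D_{(j)},\quad j=0,\dots,K.
\end{equation}
So $R$ is continuous, decreases strictly from $N_K$ to $0$ on $[0,D_{(1)}]$, and vanishes afterwards. On the interval in \eqref{eq:R}, $F$ has slope $1-p_dS_j$. These slopes increase from left to right, and the last one is 1. Hence $F$ is convex, attains its minimum on $[0,\infty)$, and has no minimizer beyond $D_{(1)}$. The slopes on the two sides of $D_{(j)}$ show that, for $j=1,\dots,K$,
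\begin{equation}\label{eq:min}
D_{(j)}\text{ minimizes }F\text{ if }\frac1{S_j}\le p_d\le\frac1{S_{j-1}},\text{ uniquely if both inequalities are strict.}
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\rho\in[0,1]^\E$, $t=\tau(\rho)$ and $\sigma\in BR(\rho)$. Then $\rho\ge\rho^t$ coordinatewise, and
\begin{equation}\label{eq:identity}
L(\rho,\sigma)=F(t)-p_a\,\sigma(\emptyset)+p_d\,|\rho-\rho^t|.
\end{equation}
\end{lemma}
The three terms are the cost of suffering an attack at level $t$, the saving when the attacker abstains, and the cost of wasted effort. By \eqref{eq:BR}, the saving is available only at the lowest level $t=p_a$.

\section{Normal Form Game $\Gamma$}\label{sec:ne}
\subsection{Properties of NE}
The following description holds for all $p_a,p_d>0$.

\begin{proposition}\label{prop:ne}
A strategy profile $(\rho,\sigma)$ is a NE if and only if, for some $t\ge p_a$, we have $\rho=\rho^t$ and
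\begin{equation}\label{eq:ne}
\sigma(e)\ \begin{cases}=p_d/D_e,&\text{if }D_e>t,\\ \le p_d/D_e,&\text{if }D_e=t,\\ =0,&\text{if }D_e<t,\end{cases}
\qquad\quad \sigma(\emptyset)=0\ \text{ if }t>p_a.
\end{equation}
In that case $t=\tau(\rho)$. For a given $t\ge p_a$, a distribution $\sigma$ satisfying \eqref{eq:ne} exists if and only if $t$ minimizes $F$ on $[p_a,\infty)$.
\end{proposition}

\subsection{Characterization of NE}
The regimes of \cite{WA} record where this minimizer lies. In our notation they are:
\begin{itemize}
\item Type I regimes $\Lambda^i$, $i=0,\dots,K$: \ $D_{(i+1)}<p_a<D_{(i)}$ and $0<p_d<1/S_i$.
\item Type II regimes $\Lambda_j$, $j=1,\dots,K$: \ $0<p_a<D_{(j)}$ and $1/S_j<p_d<1/S_{j-1}$.
\end{itemize}
The two types are separated by the threshold $\pb(p_a)=1/S_i$, where $D_{(i+1)}\le p_a<D_{(i)}$.

\begin{theorem}[{\cite[Theorem 1]{WA}}]\label{thm:ne}
In these regimes, the NE are exactly the following profiles.
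\begin{enumerate}[label=(\alph*)]
\item In $\Lambda^i$, $\rho^*=\rho^{p_a}$. Each $e\in\bigcup_{k\le i}\E_{(k)}$ is targeted with probability $p_d/D_e$, and the remaining probability is placed on $\emptyset$.
\item In $\Lambda_j$, $\rho^*=\rho^{D_{(j)}}$. Each $e\in\bigcup_{k<j}\E_{(k)}$ is targeted with probability $p_d/D_e$. The remaining probability $1-p_dS_{j-1}$ is spread over $\E_{(j)}$ in any way that gives each facility at most $p_d/D_{(j)}$.
\end{enumerate}
\end{theorem}

\section{Sequential Game $\Gs$}\label{sec:spe}
We find all SPE in Sec.~\ref{sec:spe1}, and express the answer in terms of the cost parameters in Sec.~\ref{sec:spe2}. Nothing from Sec.~\ref{sec:ne} is used, apart from the notation $\pb$.

\subsection{Properties of SPE}\label{sec:spe1}
The defender weighs the cost of deterring an attack against the cost of tolerating one:
\[
A=p_dR(p_a),\qquad B=\min_{t\ge0}F(t).
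\]
No effort vector has a level below $p_a$, but we let $t$ range over all of $[0,\infty)$ so that $B$ does not depend on $p_a$. The extra values of $t$ never compete with deterrence, because
\begin{equation}\label{eq:harmless}
F(t)>A\qquad\text{for }0\le t\le p_a.
\end{equation}
Indeed, $F(t)-A=t+p_d\,(R(t)-R(p_a))$ is a sum of two nonnegative terms, of which the first is positive if $t>0$ and the second if $t=0$.

\begin{proposition}\label{prop:spe}
Let $p_a,p_d>0$. A profile $(\rs,\sg)$ is an SPE if and only if $\sg$ satisfies \eqref{eq:rule} and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $A\le B$, $\rs=\rho^{p_a}$, and $\sg(\rs)$ puts probability 1 on $\emptyset$;
\item $B\le A$, and $\rs=\rho^t$ for a minimizer $t$ of $F$ on $[0,\infty)$.
\end{enumerate}
In case (ii), $t>p_a$ and $BR(\rs)=\Delta(\{e:D_e\ge t\})$. An SPE exists, and the defender's loss in every SPE is $\min\{A,B\}$.
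\end{proposition}

\subsection{Characterization of SPE}\label{sec:spe2}
It remains to decide which of $A$ and $B$ is smaller. For $0\le p_a<D_{(1)}$, define
\begin{equation}\label{eq:pt}
\pt(p_a)=\frac{D_{(j)}}{R(p_a)-R(D_{(j)})},\qquad\text{where $j$ is given by }N_{j-1}<R(p_a)\le N_j.
\end{equation}
This is the threshold of Wu and Amin. For $D_{(i+1)}\le p_a<D_{(i)}$, substituting \eqref{eq:R} turns \eqref{eq:pt} into their piecewise definition,
\[
\pt(p_a)=\frac{D_{(j)}}{D_{(j)}S_{j-1}+N_i-N_{j-1}-p_aS_i}
\qquad\text{for }\ \frac{N_i-N_j}{S_i}\le p_a<\frac{N_i-N_{j-1}}{S_i}.
\]

\begin{lemma}\label{lem:threshold}
The function $\pt$ is a continuous, strictly increasing bijection from $[0,D_{(1)})$ onto $[1/S_K,\infty)$. For $0<p_a<D_{(1)}$ and $p_d>0$, the numbers $A-B$ and $p_d-\pt(p_a)$ have the same sign, and $\pt(p_a)>\pb(p_a)$.
\end{lemma}

In particular $\pt^{\,-1}$ is defined on $[1/S_K,\infty)$, and we can state the regimes of \cite{WA}:
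\begin{itemize}
\item Type $\widetilde{\mathrm I}$ regime $\Ls^0$: \ $p_a>D_{(1)}$ and $p_d>0$.
\item Type $\widetilde{\mathrm I}$ regimes $\Ls^i$, $i=1,\dots,K$: \ $D_{(i+1)}<p_a<D_{(i)}$ and $0<p_d<\pt(p_a)$.
\item Type $\widetilde{\mathrm{II}}$ regimes $\Ls_j$, $j=1,\dots,K$: \ $1/S_j<p_d<1/S_{j-1}$ and $0<p_a<\pt^{\,-1}(p_d)$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 2]{WA}}]\label{thm:spe}
In each of these regimes there is exactly one equilibrium effort vector. The SPE are the profiles $(\rs,\sg)$ that satisfy \eqref{eq:rule} and the following conditions.
\begin{enumerate}[label=(\alph*)]
\item In $\Ls^i$, $i=0,\dots,K$,
\[
\rs_e=\frac{C_e-p_a-\Cz}{C_e-\Cz}\ \text{ for }e\in\bigcup_{k\le i}\E_{(k)},\qquad \rs_e=0\ \text{ otherwise},
\]
and $\sg(\rs)$ puts probability 1 on $\emptyset$. If $i=0$, then $\rs=0$ and $\sg(\rho)$ puts probability 1 on $\emptyset$ for every $\rho$.
\item In $\Ls_j$, $j=1,\dots,K$, with $C_{(j)}=\Cz+D_{(j)}$,
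\[
\rs_e=\frac{C_e-C_{(j)}}{C_e-\Cz}\ \text{ for }e\in\bigcup_{k<j}\E_{(k)},\qquad \rs_e=0\ \text{ otherwise},
\]
and $\sg(\rs)$ is any element of $\Delta\big(\bigcup_{k\le j}\E_{(k)}\big)$. If $j=1$, then $\rs=0$.
\end{enumerate}
\end{theorem}

On the regime boundaries, Proposition \ref{prop:spe} still lists every SPE. For example, when $p_d=\pt(p_a)$, equilibria of both kinds (i) and (ii) exist.

\section{Comparison of $\Gamma$ and $\Gs$}\label{sec:compare}
\subsection{Equilibrium Utilities}
At an equilibrium of level $t$ in either game, \eqref{eq:Ua} and \eqref{eq:identity} give
\[
U_a=\Cz+t-p_a,\qquad U_d=-\Cz-F(t)+p_a\,\sigma(\emptyset),
\]
where $\sigma$ is the attacker's equilibrium play. Thus the defender's loss is $p_dN_i$ in $\Lambda^i$, it is $p_d(N_i-p_aS_i)$ in $\Ls^i$, and it is $F(D_{(j)})$ in both $\Lambda_j$ and $\Ls_j$.

\subsection{First Mover Advantage}
If $p_a>D_{(1)}$, the loss is zero in both games. When some facility is vulnerable, we recover the criterion of \cite[Sec.~6.2]{WA}, now with the boundary cases.

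\begin{proposition}\label{prop:advantage}
Let $0<p_a<D_{(1)}$ and $p_d>0$.
\begin{enumerate}[label=(\alph*)]
\item If $p_d<\pt(p_a)$, the defender's utility is strictly higher in every SPE than in every NE. Her effort is the same in the two games if $p_d<\pb(p_a)$. It is strictly higher in $\Gs$ on every vulnerable facility if $\pb(p_a)<p_d<\pt(p_a)$.
\item If $p_d\ge\pt(p_a)$, her utility is $-\Cz-B$ in every NE and every SPE. If $p_d>\pt(p_a)$, the two games also have the same equilibrium effort vectors.
\end{enumerate}
\end{proposition}

As an illustration, the three-edge network of \cite{WA} has damages $3,2,1$. For $p_a=3/2$ we get $R(p_a)=3/4$, so \eqref{eq:pt} applies with $j=1$ and gives $\pt(p_a)=4$, while $\pb(p_a)=6/5$. Moving first helps exactly when $p_d<4$, and it requires extra effort when $6/5<p_d<4$.

\section{Role of the Common Attack Cost}\label{sec:assumption}
Identity \eqref{eq:identity} holds because targets that are equally attractive to the attacker are equally harmful to the defender. This fails when the attack cost depends on the facility. It is suggested informally in \cite[Sec.~7.1]{WA} that the defender then still chooses between full deterrence and her NE strategy. The following example shows that she may do better than both.

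Take two facilities with damages $10$ and $2$ and attack costs $8$ and $1$, and let $p_d=20$. Since $p_d$ exceeds both damages, the NE effort is $\rho=0$. Against it the first facility is attacked, and the loss is $10$. Deterrence requires $\rho\ge(1/5,1/2)$ and costs at least $14$. Against $\rho=(3/20,0)$, however, the attacker's net gains are $1/2$ and $1$. He therefore targets the second facility, and the loss is only $2+3=5$.

\begin{thebibliography}{9}
\bibitem{ASZ} R. Avenhaus, B. von Stengel, and S. Zamir. Inspection games. In R. J. Aumann and S. Hart, editors, \emph{Handbook of Game Theory}, volume 3, chapter 51. North-Holland, 2002.
\bibitem{CCO} H. Chan, M. Ceyko, and L. E. Ortiz. Interdependent defense games: Modeling interdependent security under deliberate attacks. In \emph{Proceedings of UAI}, 2012. arXiv:1210.4838.
\bibitem{K09} C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ord\'o\~nez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In \emph{Proceedings of AAMAS}, 2009.
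\bibitem{K11} D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe. Stackelberg vs.\ Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. \emph{Journal of Artificial Intelligence Research}, 41:297--327, 2011.
\bibitem{P07} R. Powell. Defending against terrorist attacks with limited resources. \emph{American Political Science Review}, 101:527--541, 2007.
\bibitem{P09} R. Powell. Sequential, nonzero-sum ``Blotto'': Allocating defensive resources prior to attack. \emph{Games and Economic Behavior}, 67:611--615, 2009.
\bibitem{SZ} B. von Stengel and S. Zamir. Leadership games with convex strategy sets. \emph{Games and Economic Behavior}, 69:446--457, 2010.
\bibitem{WA} M. Wu and S. Amin. Securing infrastructure facilities: When does proactive defense help? \emph{Dynamic Games and Applications}, 9, 2019. Numbering refers to arXiv:1804.00391.
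\end{thebibliography}

\appendix
\section{Proofs of Section \ref{sec:level}}\label{app:level}
\begin{proof}[Proof of Lemma \ref{lem:identity}]
If $D_e>t$, then $(1-\rho_e)D_e\le t$ gives $\rho_e\ge\rho^t_e$. Otherwise $\rho^t_e=0\le\rho_e$. Hence $|\rho|=R(t)+|\rho-\rho^t|$. By \eqref{eq:BR}, the sum in \eqref{eq:L} equals $t\,(1-\sigma(\emptyset))=t-p_a\sigma(\emptyset)$. Substituting both expressions in \eqref{eq:L} gives \eqref{eq:identity}.
\end{proof}

\section{Proofs of Section \ref{sec:ne}}
\begin{proof}[Proof of Proposition \ref{prop:ne}]
The coefficient of $\rho_e$ in \eqref{eq:L} is $p_d-\sigma(e)D_e$. So $\rho$ is a best response to $\sigma$ if and only if, for every $e$,
\begin{equation}\label{eq:BRd}
\rho_e>0\ \Rightarrow\ \sigma(e)D_e\ge p_d,\qquad \rho_e<1\ \Rightarrow\ \sigma(e)D_e\le p_d.
\end{equation}
Let $(\rho,\sigma)$ be a NE and $t=\tau(\rho)$, so that $\rho\ge\rho^t$. If $\rho_e>\rho^t_e$, then \eqref{eq:BRd} gives $\sigma(e)>0$ and $D_e>0$. But then $(1-\rho_e)D_e<(1-\rho^t_e)D_e\le t$, contrary to \eqref{eq:BR}. Hence $\rho=\rho^t$. All coordinates of $\rho^t$ are below 1, and the positive ones are those with $D_e>t$. So \eqref{eq:BR} and \eqref{eq:BRd} together are exactly \eqref{eq:ne}. Conversely, suppose that a distribution $\sigma$ satisfies \eqref{eq:ne} with $t\ge p_a$. Then $t=p_a$ or some $D_e\ge t$, so $\tau(\rho^t)=t$, and the same equivalence shows that $(\rho^t,\sigma)$ is a NE.

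The conditions on the numbers $\sigma(e)\ge0$ in \eqref{eq:ne} allow their sum to take exactly the values between
\[
\sum_{e:\,D_e>t}\frac{p_d}{D_e}=1-F'(t+)\qquad\text{and}\qquad\sum_{e:\,D_e\ge t}\frac{p_d}{D_e}=1-F'(t-).
\]
If $t>p_a$, the sum must equal 1, which is possible exactly when $F'(t-)\le0\le F'(t+)$. If $t=p_a$, it must be at most 1, which is possible exactly when $F'(t+)\ge0$. As $F$ is convex, these are the conditions for $t$ to minimize $F$ on $[p_a,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ne}]
In $\Lambda^i$ we have $F'(p_a)=1-p_dS_i>0$, so the only minimizer on $[p_a,\infty)$ is $t=p_a$, and no damage equals $t$. In $\Lambda_j$ the only minimizer is $t=D_{(j)}>p_a$, by \eqref{eq:min}. Substitute these values in Proposition \ref{prop:ne}.
\end{proof}

\section{Proofs of Section \ref{sec:spe}}\label{app:spe}
\begin{proof}[Proof of Proposition \ref{prop:spe}]
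Fix any rule $\sg$ satisfying \eqref{eq:rule}, and let $\ell(\rho)=L(\rho,\sg(\rho))$. With $t=\tau(\rho)$ and $\sigma=\sg(\rho)$, Lemma \ref{lem:identity} reads
\begin{equation}\label{eq:two}
\ell(\rho)=p_d|\rho-\rho^t|+
\begin{cases}
A+p_a\,(1-\sigma(\emptyset)),&\text{if }t=p_a,\\
B+(F(t)-B),&\text{if }t>p_a.
\end{cases}
\end{equation}
The terms added to $A$ or $B$ are nonnegative, so $\ell\ge\min\{A,B\}$.

This bound is the infimum of $\ell$. For $0\le s<p_a$, the only best response to $\rho^s$ is $\emptyset$, so $\ell(\rho^s)=p_dR(s)$, which tends to $A$ as $s\uparrow p_a$. If $B\le A$, then by \eqref{eq:harmless} every minimizer $t$ of $F$ lies in $(p_a,D_{(1)}]$. Hence $\tau(\rho^t)=t$, so that $\ell(\rho^t)=B$ by \eqref{eq:two}, and $BR(\rho^t)=\Delta(\{e:D_e\ge t\})$ by \eqref{eq:BR}.

Therefore $(\rs,\sg)$ is an SPE if and only if $\ell(\rs)=\min\{A,B\}$. In the first line of \eqref{eq:two} this equality forces (i), and in the second it forces (ii). Conversely, (i) gives $\ell(\rs)=A\le B$, and (ii) gives $\ell(\rs)=B\le A$. Since $\emptyset$ is a best response to $\rho^{p_a}$, one of the two cases can always be realized.
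\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
Put $G(p_d)=B/p_d$, which does not depend on $p_a$. Then
\begin{equation}\label{eq:separate}
A-B=p_d\,\big(R(p_a)-G(p_d)\big).
\end{equation}
Between $p_d=1/S_j$ and $p_d=1/S_{j-1}$, \eqref{eq:min} gives
\[
G(p_d)=R(D_{(j)})+D_{(j)}/p_d.
\]
By \eqref{eq:R}, $R(D_{(j)})=N_j-D_{(j)}S_j=N_{j-1}-D_{(j)}S_{j-1}$. So on this interval $G$ decreases strictly and continuously from $N_j$ to $N_{j-1}$, the latter being a limit when $j=1$. Thus $G$ is a continuous decreasing bijection from $[1/S_K,\infty)$ onto $(0,N_K]$, and \eqref{eq:pt} says precisely that
\[
\pt=G^{-1}\circ R.
\]
As $R$ is a continuous decreasing bijection from $[0,D_{(1)})$ onto $(0,N_K]$, the first claim follows.

Now let $0<p_a<D_{(1)}$. For $p_d\ge1/S_K$, the claim about signs follows from \eqref{eq:separate}. For $p_d<1/S_K$, $F$ is increasing, so $G(p_d)=R(0)>R(p_a)$ and both numbers are negative. Finally, at $p_d=\pb(p_a)$ the slope of $F$ to the right of $p_a$ is zero. Then $B=F(p_a)=A+p_a>A$, and hence $\pb(p_a)<\pt(p_a)$.
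\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spe}]
In $\Ls^0$ we have $A=0<B$, and by \eqref{eq:BR} the only best response to any $\rho$ is $\emptyset$. In $\Ls^i$ with $i\ge1$, Lemma \ref{lem:threshold} gives $A<B$. In both cases only (i) of Proposition \ref{prop:spe} applies, and writing out $\rho^{p_a}$ gives (a).

In $\Ls_j$, Lemma \ref{lem:threshold} gives $p_d>\pt(p_a)$ and so $B<A$. Only (ii) applies, and by \eqref{eq:min} the only minimizer of $F$ is $D_{(j)}$. Writing out $\rho^{D_{(j)}}$ gives (b).
\end{proof}

\section{Proofs of Section \ref{sec:compare}}
\begin{proof}[Proof of Proposition \ref{prop:advantage}]
Consider a NE $(\rho^t,\sigma)$ as in Proposition \ref{prop:ne}. If $t>p_a$, then by convexity $t$ minimizes $F$ on all of $[0,\infty)$, and \eqref{eq:identity} shows that the loss is $B$. If $t=p_a$, the loss is $A+p_a(1-\sigma(\emptyset))$. This exceeds $A$, because by \eqref{eq:ne} each vulnerable facility is targeted with positive probability.

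(a) Here $A<B$, so every NE has loss above $A$, while every SPE has loss $A$ and effort $\rho^{p_a}$. The slope $F'(p_a+)=1-p_d/\pb(p_a)$ forces $t=p_a$ when $p_d<\pb(p_a)$, and $t>p_a$ when $p_d>\pb(p_a)$. In the latter case $\rho^t_e<\rho^{p_a}_e$ for every vulnerable $e$.

(b) Here $B\le A$, so by \eqref{eq:harmless} the minimizers of $F$ on $[0,\infty)$ all exceed $p_a$, and they coincide with its minimizers on $[p_a,\infty)$. Thus every NE has loss $B$, as does every SPE. If $p_d>\pt(p_a)$, then $B<A$, and in both games the equilibrium effort vectors are the $\rho^t$ with $t$ such a minimizer.
\end{proof}

\end{document}
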